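# A SHORT PROOF OF A CORRECTED SECOND-ORDER SYMMETRIC DUALITY THEOREM FOR MULTIOBJECTIVE FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof, without Fritz John multipliers, of a corrected form of Ojha's strong duality theorem. Under the original positivity, definiteness and independence hypotheses, a weakly efficient primal solution with zero second-order directions yields a dual feasible point with the same objective value. This point is efficient under the weak duality hypotheses, and properly efficient if the ratios of the denominators are also bounded. Two examples show that neither the zero directions nor the bound can be omitted. In particular, the original assertion of proper efficiency is false.

## 1. Introduction

Symmetric duality goes back to Dorn [4] and to Dantzig, Eisenberg and Cottle [2]. Weir [13] treated multiobjective fractional programs, and Mond and Schechter [11] admitted support functions in the objectives. Yang, Wang and Deng [14] combined these features in a first-order model, while Hou and Yang [7] studied a second-order model with support functions. Ojha [12] then proposed a second-order version of the pair in [14]. The main theorem of [12] asserts that, under the weak duality hypotheses, a definiteness condition and an independence condition, a properly efficient primal solution gives a properly efficient dual solution.

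The argument in [12], like the other proofs for such models known to us, writes out the Fritz John conditions and eliminates the multipliers one by one. Here we use the two regularity conditions only to see that one Jacobian is invertible. The implicit function theorem then lowers all the objectives while preserving every constraint but one. That constraint must fail, and its failure gives a single inequality from which dual feasibility and equality of values are read off. No optimality theorem and no third derivatives are needed, and weak efficiency of the primal point suffices.

The theorem cannot be proved exactly as stated in [12]. We make two corrections.

1. The statement in [12] omits the second-order directions at the solution, and its hypotheses and final objective values are written without them. We take them to be zero. Example 3.4 shows that the conclusion can otherwise fail.
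2. Even with zero directions, the dual may have no properly efficient solution (Example 3.3). We prove efficiency, and obtain proper efficiency under an extra bound on the ratios of the denominators. This bound is automatic for scalar and for non-fractional programs.

Implicit functions were used in scalar converse duality by Hanson [6] and Huard [8]. The simplification here comes from solving for the weights as well as the variable $y$, so that the objective vector can be prescribed. Our weak duality proof is the usual one, as in [12]. The passage from ratios to differences is Dinkelbach's [3], and the proper efficiency estimate adapts Geoffrion's weighted-sum argument [5]. Example 3.3 uses the known fact that linear fractional problems on unbounded sets can have improperly efficient solutions; see Choo [1] and Huong and Yen [9]. For corrections to a related second-order theorem, see Husain and Ahmad [10].

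## 2. Notations and preliminaries

Inequalities between vectors, strict or not, are componentwise, and $e=(1,\dots,1)^T$. Definiteness of a square matrix refers to its quadratic form.

**Definition 2.1.** The support function of a nonempty compact convex set $C$ is $S(x|C)=\max\{x^Tw: w\in C\}$.

It is finite, convex and positively homogeneous. In particular, it is continuous and has one-sided derivatives along every line.

**Definition 2.2.** Consider a vector minimization problem and a feasible point with objective value $l'$. The point is

(a) *weakly efficient* if no feasible value $l$ satisfies $l<l'$;

(b) *efficient* if no feasible value $l\ne l'$ satisfies $l\le l'$;

(c) *properly efficient* [5] if it is efficient and there is $K>0$ such that, whenever a feasible value has $l_i<l_i'$, some $j$ satisfies $l_j>l_j'$ and $l_i'-l_i\le K(l_j-l_j')$.

For maximization, apply these definitions to the negative of the objective.

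**Definition 2.3.** A difference $\theta=\varphi-\psi$ of $C^2$ functions is *second-order pseudoinvex* at $u$, with respect to $\eta$ and directions $(p,q)$, if for all $x$

$$
\begin{aligned}
&\eta(x,u)^T[\nabla\theta(u)+\nabla^2\varphi(u)p-\nabla^2\psi(u)q]\ge0\\
&\qquad\Longrightarrow\quad \theta(x)\ge\theta(u)-\tfrac12p^T\nabla^2\varphi(u)p+\tfrac12q^T\nabla^2\psi(u)q .
\end{aligned}
$$

It is *second-order pseudoincave* if this holds with both inequalities reversed. This is the form in which the notion is applied in [12]; for $p=q$ it is the usual one.

We use two textbook results.

- **Implicit function theorem.** If a square $C^1$ system has an invertible Jacobian in its unknowns at a solution, that solution extends to a $C^1$ function of the nearby parameter values.
- **Separation.** If a nonempty compact convex set $Q$ does not meet $\mathbb R^n_+$, then $S(x|Q)<0$ for some $x\ge0$.

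## 3. Symmetric duality

For $i=1,\dots,k$, let $f_i,g_i:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be $C^2$. Let $C_i,E_i\subset\mathbb R^n$ and $D_i,H_i\subset\mathbb R^m$ be nonempty, compact and convex. Suppressing the arguments $z_i,r_i,w_i,t_i$, put

$$
\begin{aligned}
F_i(x,y)&=f_i(x,y)+S(x|C_i)-y^Tz_i, & G_i(x,y)&=g_i(x,y)-S(x|E_i)+y^Tr_i,\\
F_i^*(u,v)&=f_i(u,v)-S(v|D_i)+u^Tw_i, & G_i^*(u,v)&=g_i(u,v)+S(v|H_i)-u^Tt_i .
\end{aligned}
$$

**Primal (FP).** Over $(x,y,\lambda,z,r,a,b)$, with all functions evaluated at $(x,y)$, minimize $l=(l_1,\dots,l_k)$, where

$$
l_i=\frac{F_i-\frac12a^T\nabla_{yy}f_i\,a}{G_i-\frac12b^T\nabla_{yy}g_i\,b},
$$

subject to

$$
h:=\sum_i\lambda_i\big[\nabla_yF_i+\nabla_{yy}f_i\,a-l_i(\nabla_yG_i+\nabla_{yy}g_i\,b)\big]\le0,\qquad y^Th\ge0,
$$

$$
x\ge0,\quad z_i\in D_i,\quad r_i\in H_i,\quad \lambda>0,\quad e^T\lambda=1 .
$$

**Dual (FD).** Over $(u,v,\lambda,w,t,p,q)$, with all functions evaluated at $(u,v)$, maximize $L=(L_1,\dots,L_k)$, where

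$$
L_i=\frac{F_i^*-\frac12p^T\nabla_{xx}f_i\,p}{G_i^*-\frac12q^T\nabla_{xx}g_i\,q},
$$

subject to

$$
h^*:=\sum_i\lambda_i\big[\nabla_xF_i^*+\nabla_{xx}f_i\,p-L_i(\nabla_xG_i^*+\nabla_{xx}g_i\,q)\big]\ge0,\qquad u^Th^*\le0,
$$

$$
v\ge0,\quad w_i\in C_i,\quad t_i\in E_i,\quad \lambda>0,\quad e^T\lambda=1 .
$$

Following [12], we assume that the numerators and denominators are positive on the feasible regions. The programs displayed in [12] contain misprints; Remark 1 explains how we have read them.

**Theorem 3.1 (Weak Duality).** *Take feasible points of (FP) and (FD) with the same $\lambda$. Suppose that*

- **(W1)** *$\sum_i\lambda_iF_i^*(\cdot,v)-\sum_i\lambda_iL_iG_i^*(\cdot,v)$ is second-order pseudoinvex at $u$ with respect to $\eta_1$ and $(p,q)$, and $\eta_1(x,u)+u\ge0$;*
- **(W2)** *$\sum_i\lambda_iF_i(x,\cdot)-\sum_i\lambda_il_iG_i(x,\cdot)$ is second-order pseudoincave at $y$ with respect to $\eta_2$ and $(a,b)$, and $\eta_2(v,y)+y\ge0$;*
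- **(W3)** *$G_i(x,v)>0$ for all $i$.*

*Then*

$$
\sum_i\lambda_iG_i(x,v)(L_i-l_i)\le0. \tag{1}
$$

*In particular, $L\ge l$ implies $L=l$.*

The functions in (W1) and (W2) differ from those of [12] by additive constants. Condition (W3) is the positivity invoked there after inequality (22).

**Proof.** The constraints give $\eta_1^Th^*=(\eta_1+u)^Th^*-u^Th^*\ge0$, and likewise $\eta_2^Th\le0$. By (W1), (W2) and the definitions of $L$ and $l$,

$$
\sum_i\lambda_i(F_i^*-L_iG_i^*)(x,v)\ \ge\ 0\ \ge\ \sum_i\lambda_i(F_i-l_iG_i)(x,v).
$$

At $(x,v)$, Definition 2.1 gives $F_i^*\le F_i$ and $G_i^*\ge G_i$. Since $L_i>0$, we may remove the stars on the left. Subtraction gives (1), and the last assertion follows from (W3). ∎

**Theorem 3.2 (Strong Duality).** *Let $(x',y',\lambda',z',r')$, with $a=b=0$, be a weakly efficient solution of (FP) with value $l'$. At this point put*

$$
d_i=\nabla_yF_i-l_i'\nabla_yG_i,\qquad
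M=\sum_i\lambda_i'\Big[\nabla_{yy}f_i-l_i'\nabla_{yy}g_i-\frac{\nabla_yG_i\,d_i^T}{G_i}\Big].
$$

*Assume that*

- **(I)** *$M$ is positive or negative definite;*
- **(II)** *$d_1,\dots,d_k$ are linearly independent.*

*Fix $\lambda=\lambda'$ in (FD). Then the following hold.*

*(a) There are $w',t'$ such that $(x',y',\lambda',w',t')$, with $p=q=0$, is feasible for (FD) and has value $l'$.*

*(b) If (W1)–(W3) hold for the given primal point and every dual feasible point, the point in (a) is efficient for (FD).*

*(c) It is properly efficient if, in addition to the hypotheses of (b),*

- **(III)** *there is $\kappa$ such that $G_j(x',v)\le\kappa\,G_i(x',v)$ for all $i,j$ and every $v$ occurring in a dual feasible point, where the $G_i$ are formed with $r'$.*

**Proof.** (a) Keep $a=b=0$, and let $h'=\sum_i\lambda_i'd_i$ be the value of $h$ at the given point. Choose any $x\ge0$, $z_i\in D_i$, $r_i\in H_i$, and any $c\le0$ in $\mathbb R^m$. Along the segment

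$$
(x_\tau,z_\tau,r_\tau)=(1-\tau)(x',z',r')+\tau(x,z,r),
$$

consider the $k+m$ equations

$$
l=l'-\tau^2e,\qquad h=h'+\tau c \tag{2}
$$

in the unknowns $(y,\lambda)\in\mathbb R^m\times\mathbb R^k$. Here $l$ and $h$ are the functions defined in (FP).

At $\tau=0$, the point $(y',\lambda')$ is a solution. There $\nabla_yl_i=d_i/G_i$, and $M$ is the Jacobian of $h$ in $y$. So a vector $(\delta,\mu)$ in the kernel of the Jacobian of (2) satisfies

$$
d_i^T\delta=0\quad(1\le i\le k),\qquad M\delta+\sum_i\mu_id_i=0 .
$$

These equations give $\delta^TM\delta=0$. Hence $\delta=0$ by (I), and then $\mu=0$ by (II). The Jacobian is therefore invertible.

The system is $C^1$ if the numbers $S(x_\tau|C_i)$ and $S(x_\tau|E_i)$ are regarded as additional parameters, and these numbers have right derivatives at $\tau=0$. By the implicit function theorem and the chain rule, (2) has solutions $(y_\tau,\lambda_\tau)$ for small $\tau\ge0$ that start at $(y',\lambda')$ and are right differentiable at $0$. Let $\dot y$ be the right derivative of $y_\tau$ at $0$.

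For small $\tau>0$ we have $\lambda_\tau>0$. Dividing $\lambda_\tau$ by $e^T\lambda_\tau$ leaves $l$ unchanged and multiplies $h$ by a positive number. The resulting point has $l<l'$ and satisfies every constraint of (FP) except possibly $y^Th\ge0$. By weak efficiency, it violates that constraint. Thus

$$
y_\tau^T(h'+\tau c)<0\le y'^Th' .
$$

Subtracting $y'^Th'$, dividing by $\tau$ and letting $\tau\downarrow0$, we get

$$
\dot y^Th'+y'^Tc\le0. \tag{3}
$$

To eliminate $\dot y$, define the compact convex set

$$
Q=\sum_i\lambda_i'\big[\nabla_x(f_i-l_i'g_i)(x',y')+C_i+l_i'E_i\big].
$$

By the first equation in (2), $\sum_i\lambda_i'(F_i-l_i'G_i)=O(\tau^2)$ along the curve. Written out, this is

$$
\sum_i\lambda_i'\big[(f_i-l_i'g_i)(x_\tau,y_\tau)+S(x_\tau|C_i)+l_i'S(x_\tau|E_i)-y_\tau^T(z_{\tau,i}+l_i'r_{\tau,i})\big]=O(\tau^2).
$$

Take right derivatives at $0$. By convexity, the derivative of $S(x_\tau|\cdot)$ is at most $S(x|\cdot)-S(x'|\cdot)$. Since $\lambda_i',l_i'>0$, it follows that

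$$
0\le\dot y^Th'+S(x|Q)-S(x'|Q)-y'^T\sum_i\lambda_i'\big[z_i-z_i'+l_i'(r_i-r_i')\big].
$$

Combining this with (3) gives

$$
y'^T\Big(c+\sum_i\lambda_i'\big[z_i-z_i'+l_i'(r_i-r_i')\big]\Big)\le S(x|Q)-S(x'|Q) \tag{4}
$$

for all $c\le0$, $x\ge0$, $z_i\in D_i$ and $r_i\in H_i$.

Now start from $(c,x,z,r)=(0,x',z',r')$ in (4) and vary one argument at a time. Varying $c$, $z_i$ and $r_i$ gives, respectively,

$$
y'\ge0,\qquad y'^Tz_i'=S(y'|D_i),\qquad y'^Tr_i'=S(y'|H_i). \tag{5}
$$

Varying $x$ gives $S(x|Q)\ge S(x'|Q)$ for all $x\ge0$, and the choices $x=0$ and $x=2x'$ show that $S(x'|Q)=0$. By separation, $Q$ contains a point $\pi\ge0$. Write it as

$$
\pi=\sum_i\lambda_i'\big[\nabla_x(f_i-l_i'g_i)(x',y')+w_i'+l_i't_i'\big],\qquad w_i'\in C_i,\quad t_i'\in E_i .
$$

Then $0\le x'^T\pi\le S(x'|Q)=0$. So $\pi$ maximizes $x'^T(\cdot)$ over the sum $Q$, which forces each summand to be a maximizer:

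$$
x'^Tw_i'=S(x'|C_i),\qquad x'^Tt_i'=S(x'|E_i). \tag{6}
$$

By (5) and (6), $F_i^*=F_i$ and $G_i^*=G_i$ at $(x',y')$. With $p=q=0$, this gives $L=l'$ and $h^*=\pi$. Since $\pi\ge0$, $x'^T\pi=0$ and $y'\ge0$, the point is dual feasible.

(b) By Theorem 3.1, no dual feasible value satisfies $L\ge l'$ and $L\ne l'$.

(c) Suppose a dual feasible point has $L_i>l_i'$. Choose $j$ maximizing $l_j'-L_j$. This maximum is positive by (1). With each $G_\nu$ evaluated at $(x',v)$, (1) and (III) give

$$
\lambda_i'G_i\,(L_i-l_i')\le\sum_{\nu\ne i}\lambda_\nu'G_\nu\,(l_\nu'-L_\nu)\le\kappa\,G_i\,(l_j'-L_j).
$$

Thus Definition 2.2(c) holds with $K=\kappa/\min_i\lambda_i'$. ∎

The next two examples show why the corrections are needed. In both, all the sets $C_i,D_i,E_i,H_i$ are $\{0\}$, and $\eta_1(x,u)=x-u$, $\eta_2(v,y)=v-y$.

**Example 3.3 (condition (III) cannot be omitted).** Let $n=1$, $m=k=2$, and

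$$
f_1=1+y_1,\qquad g_1=1+2y_2,\qquad f_2=1+y_2,\qquad g_2=1+2y_1 .
$$

The data are affine, so all second-order terms vanish and (W1), (W2) hold. All four functions are positive on $\mathbb R^2_+$, which gives (W3) and positivity on the dual feasible region. In (FP),

$$
h=(\lambda_1-2\lambda_2l_2,\ \lambda_2-2\lambda_1l_1)^T,\qquad y^Th=\lambda_1(l_1-1)+\lambda_2(l_2-1).
$$

We check positivity on the primal feasible region. The constraint $h\le0$ gives $l>0$ and $l_1l_2\ge\frac14$. If $f_1<0$, then $g_2<0$ and hence $f_2<0$. Thus $y_1,y_2<-1$, and

$$
l_1l_2=\frac{1+y_1}{1+2y_1}\cdot\frac{1+y_2}{1+2y_2}<\frac14,
$$

a contradiction. By symmetry and $l>0$, all numerators and denominators are positive.

The point $x'=0$, $y'=0$, $\lambda'=(\frac12,\frac12)$, $a=b=0$ is feasible, with $l'=(1,1)$. If a feasible point has $l_1<1$, the constraints give

$$
\lambda_1(1-l_1)\le\lambda_2(l_2-1),\qquad \lambda_2\le2\lambda_1l_1<2\lambda_1 .
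$$

Hence $0<1-l_1\le2(l_2-1)$. The same holds with the indices exchanged, so the point is properly efficient. Conditions (I) and (II) hold because

$$
M=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad d_1=\begin{pmatrix}1\\-2\end{pmatrix},\qquad d_2=\begin{pmatrix}-2\\1\end{pmatrix}.
$$

So all the hypotheses of the strong duality theorem of [12] are satisfied.

In (FD), however, $h^*=0$ and every $v\ge0$ is feasible. At $v=(s,0)$ the value is $(1+s,\,1/(1+2s))$. Compared with any fixed feasible value $L^\circ$, the gain in the first objective tends to infinity with $s$, while the loss in the second stays below $L_2^\circ$. Thus **(FD) has no properly efficient solution**.

**Example 3.4 (the condition $a=b=0$ cannot be omitted).** Let $k=1$, $n=m=2$, $g\equiv1$ and $f=1-\frac12\|y\|^2-x^Ty$. On the primal feasible region,

$$
h=-(x+y+a),\qquad l=1+y^Th+\tfrac12\|y+a\|^2\ge1 .
$$

The dual constraints force $v=0$ and $L=1$. Conditions (W1), (W3) and (III) are immediate, and (W2) follows from the identity

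$$
f(x,v)-l=(v-y)^Th-\tfrac12\|v-y-a\|^2 .
$$

The point $x'=(0,1)$, $y'=(-1,0)$, $a=(1,0)$, $b=0$ is feasible with $l=1$, so it is optimal. Here $M=-I$. Both $\nabla_yf=(1,-1)$ and $h=(0,-1)$ are nonzero, so (II) holds whether or not the second-order term is included in $d_1$. Yet no dual feasible point has $v=y'$.

**Remark 1.** The constraints displayed in [12] omit the directions multiplying the Hessians and repeat the terms $z_i$ and $w_i$. Also, the quadratic term in the denominators has one sign in the model and the other in the weak duality proof. We have restored the directions as decision variables, counted $z_i$ and $w_i$ once, as in the strong duality theorem and proof of [12], and used the sign from the weak duality proof. Up to transposition and misprints, $M$ is the matrix in hypothesis (I) of [12].

The proof of Theorem 3.2(a) uses only points with zero directions. It therefore applies to any other placement or sign of the second-order terms, provided they vanish with the directions. Parts (b) and (c) then apply whenever (1) and (W3) hold. Example 3.3 is unaffected by these choices, since its Hessians are zero.

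**Remark 2.** Conditions (I) and (II) are used only to invert the Jacobian of (2). So (I) may be weakened to the requirement that $\delta^TM\delta\ne0$ for every nonzero $\delta$ orthogonal to all the $d_i$.

**Some Special Cases.** In the following cases (III) holds automatically, so the hypotheses of Theorem 3.2(b) already give proper efficiency.

(i) The programs are scalar, that is, $k=1$.

(ii) The programs are non-fractional, that is, $g_i\equiv1$, $E_i=\{0\}$ and $H_i=\{0\}$ for all $i$.

(iii) The dual feasible values of $v$ lie in a compact set on which every $G_i(x',\cdot)$ is positive.

Each of the four special cases listed in [12] is scalar or non-fractional.

## References

[1] E. U. Choo, Proper efficiency and the linear fractional vector maximum problem, *Oper. Res.* 32 (1984), 216–220.

[2] G. B. Dantzig, E. Eisenberg and R. W. Cottle, Symmetric dual nonlinear programs, *Pacific J. Math.* 15 (1965), 809–812.

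[3] W. Dinkelbach, On nonlinear fractional programming, *Management Sci.* 13 (1967), 492–498.

[4] W. S. Dorn, A symmetric dual theorem for quadratic programs, *J. Oper. Res. Soc. Japan* 2 (1960), 93–97.

[5] A. M. Geoffrion, Proper efficiency and the theory of vector maximization, *J. Math. Anal. Appl.* 22 (1968), 618–630.

[6] M. A. Hanson, A duality theorem in non-linear programming with non-linear constraints, *Austral. J. Statist.* 3 (1961), 64–72.

[7] S. H. Hou and X. M. Yang, On second-order symmetric duality in nondifferentiable programming, *J. Math. Anal. Appl.* 255 (2001), 491–498.

[8] P. Huard, Dual programs, *IBM J. Res. Develop.* 6 (1962), 137–139.

[9] N. T. T. Huong and N. D. Yen, Improperly efficient solutions in a class of vector optimization problems, arXiv:2008.00491 (2020).

[10] Z. Husain and I. Ahmad, Note on Mond–Weir type nondifferentiable second order symmetric duality, *Optim. Lett.* 2 (2008), 599–604.

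[11] B. Mond and M. Schechter, Nondifferentiable symmetric duality, *Bull. Austral. Math. Soc.* 53 (1996), 177–188.

[12] D. B. Ojha, On second-order symmetric duality for a class of multiobjective fractional programming problem, *Tamkang J. Math.* 43 (2012).

[13] T. Weir, Symmetric dual multiobjective fractional programming, *J. Austral. Math. Soc. Ser. A* 50 (1991), 67–74.

[14] X. M. Yang, S. Y. Wang and X. T. Deng, Symmetric duality for a class of multiobjective fractional programming problems, *J. Math. Anal. Appl.* 274 (2002), 279–295.
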